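# How Many Controller States Does Local Disturbance Rejection Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** System level synthesis confines each disturbance to a $d$-hop neighborhood using a dynamic controller, whereas the centralized $\mathcal H_2$ optimum is a static gain. This paper determines how many controller states confinement requires on large grids of identical actuated nodes with symmetric, input-matched coupling. Under a nondegeneracy condition, which we verify for chain and swing-equation models, the least loss per node with $\mu\le1$ controller states per node is $\min\{d^{-2},e^{-\Theta(\mu d)}\}$, up to constant factors. The lower bound allows unrestricted communication. For fully actuated plants on arbitrary bounded-degree graphs, we also show that a static gain achieves exact confinement with any prescribed positive loss per node, at a radius independent of network size.

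## I. Introduction

In a large network, it is desirable that a disturbance affect only nearby subsystems. System level synthesis (SLS) enforces this by constraining the closed-loop responses to be sparse [1]. Du and Li [2] bring SLS to general continuous-time plants by fixing a few closed-loop poles and optimizing their residues. They observe that 6 poles suffice for a grid whose optimal closed loop has 18. However, these are *distinct* poles: the associated realization has $6\times18$ states, while the centralized controller adds no states to the plant. We ask how many controller states are actually necessary.

Earlier work gives sufficient amounts of memory. The localized $\mathcal H_2$ controller of [3] stores a copy of a neighborhood for every disturbance coordinate. The closest result is that of Zhou and Matias [4], in discrete time. Under uniform regularity and local deadbeat assumptions on graphs of polynomial growth, they achieve exact confinement with loss $\varepsilon$ per node, using a radius and a memory horizon of order $\log(1/\varepsilon)$. Truncated static gains are exponentially close to optimal in the setting of [5], but generally do not confine disturbances. None of these works bounds the controller order from below.

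We give matching bounds for the grid plants of Section II, under Assumption 1. Suppose the grid has $N$ nodes and is large compared with $d$. For small $\varepsilon$, the least order that confines disturbances to $d$ hops with loss $\varepsilon$ per node is

$$\Theta\!\left(\frac{N\log(1/\varepsilon)}{d}\right)\ \text{ if } C\log\tfrac1\varepsilon\le d\le c\,\varepsilon^{-1/2},\qquad 0\ \text{ if } d\ge C\varepsilon^{-1/2}.$$

Thus one state per node suffices at logarithmic radius, whatever the accuracy. On the other hand, fewer than $cN(\log d)/d$ states improve on a static gain by at most a constant factor.

After stating the problem (Section II), we construct two controllers (Section III) and show that the better one is optimal, up to constants in the prefactor and exponent (Section IV). We then treat fully actuated plants on all bounded-degree graphs, including expanders (Section V). Finally, we check our assumption for the two plant models of [2], with identical nodes (Section VI).

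**Notation:** Bold letters denote transfer matrices. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a node set $\mathcal X$, $1_{\mathcal X}$ is the coordinate projection. Unnumbered constants $c,C>0$ may change between lines. In Sections II–IV, they depend only on the node model and the grid dimension.

## II. Problem setup

### A. Local controllers and their order

Consider $N$ subsystems on an undirected graph, with plant and controller

$$\dot x=Ax+Bu+w,\qquad \dot\eta=A_c\eta+B_cx,\qquad u=C_c\eta+D_cx.$$

The **order** of the controller is $q=\dim\eta$, and its transfer matrix is $\mathbf K$. It is stabilizing if the closed-loop matrix is Hurwitz. The responses from $w$ to $x$ and $u$ are $\mathbf\Phi_x=(sI-A-B\mathbf K)^{-1}$ and $\mathbf\Phi_u=\mathbf K\mathbf\Phi_x$. A matrix is *$d$-local* if its $(i,j)$ block vanishes whenever $\operatorname{dist}(i,j)>d$.

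**Local disturbance rejection.** A controller is *$d$-confining* if it is stabilizing and $\mathbf\Phi_x$ is $d$-local.

**Local communication.** A $d$-confining controller is *$d$-localized* if $\mathbf\Phi_u$ is also $d$-local, and its states can be assigned to nodes so that $A_c,B_c,C_c,D_c$ are $d$-local.

Our constructions are $d$-localized, while our lower bound covers all $d$-confining controllers.

Static confinement need not disconnect the network. For example, take a scalar chain with $B=I$. Let $U$ be a product of two staggered layers of rotations on neighboring pairs, and let $\Lambda\prec0$ be diagonal. The gain $K=U\Lambda U^\top-A$ gives $\mathbf\Phi_x=U(sI-\Lambda)^{-1}U^\top$. This is 4-local, although generically no link is cut.

### B. Problem statement

Let $K_*$ be the LQR gain for identity weights, and let $A_*=A+BK_*$. The **loss** $\Gamma$ of a stabilizing controller is the excess of $\|\mathbf\Phi_x\|_{\mathcal H_2}^2+\|\mathbf\Phi_u\|_{\mathcal H_2}^2$ over its value at $K_*$. Completing the square gives

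$$\Gamma=\|(\mathbf K-K_*)\mathbf\Phi_x\|_{\mathcal H_2}^2. \tag{1}$$

We seek the least $\Gamma/N$ among $d$-confining controllers with $q\le\mu N$.

A **grid plant** has node set $\{1,\dots,L\}^D$, nearest-neighbor edges, $n_0$ states per node, and

$$A=I\otimes A_0+\mathcal L\otimes B_0H,\qquad B=I\otimes B_0,$$

with $(A_0,B_0)$ stabilizable. Here $\mathcal L$ is either the adjacency matrix or the Laplacian. Its spectrum lies in $\Sigma=[-2D,2D]$ or $\Sigma=[0,4D]$, respectively.

Let $\hat K(\nu)$ and $\hat A(\nu)$ be the LQR gain and closed-loop matrix for $(A_0+\nu B_0H,B_0)$. Both are real analytic in $\nu\in\mathbb R$. For a symmetric matrix with spectral decomposition $X=\sum_j\nu_j\psi_j\psi_j^\top$, write $f(X)=\sum_j\psi_j\psi_j^\top\otimes f(\nu_j)$. Then $K_*=\hat K(\mathcal L)$ and $A_*=\hat A(\mathcal L)$.

Confinement is free when $H=0$, so a lower bound requires some nondegeneracy.

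**Assumption 1.** For some $\nu_0$ in the interior of $\Sigma$, the matrix $\hat A(\nu_0)$ has a simple eigenvalue $s_0$ whose analytic continuation $\gamma(\nu)$ satisfies $\gamma'(\nu_0)\ne0$. Moreover, $s_0$ is not an eigenvalue of $\hat A(\nu)$ for any other $\nu\in\Sigma$.

## III. Localized controllers of low order

### A. Static gains

We rotate coordinates gradually near each cut before cutting the grid. This rotation is the folding used in local cosine bases [6]; see also Berg's gradual exchange technique [7].

**Theorem 1.** *For a grid plant and $d\ge C$, some $d$-localized static gain has $\Gamma\le CN/d^2$.*

*Proof.* First let $D=1$ and fix an integer $m\ge1$. Place a cut after each node $p\in\{4m,8m,\dots\}$ with $p\le L-2m$. The resulting blocks have length at most $6m$. Near a cut, set $y_k=(x_{p+1-k},x_{p+k})^\top$ for $k=1,\dots,m+1$. The edges between these nodes contribute

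$$\pm\Big(y_1^\top\begin{bmatrix}0&1\\1&0\end{bmatrix}y_1+2\sum_{k=1}^m y_k^\top y_{k+1}\Big)$$

to $x^\top\mathcal Lx$. Substitute $y_k=\operatorname{Rot}(\theta_k)\tilde y_k$, where $\theta_k=\pi(m+1-k)/(4m)$. Doing so at every cut defines a $2m$-local orthogonal matrix $U$.

The diagonal part of $\mathcal L$ is constant on the rotated nodes, so it is unchanged. Since $\theta_1=\pi/4$, the first term above becomes diagonal. The others become $2\tilde y_k^\top\operatorname{Rot}(-\pi/(4m))\tilde y_{k+1}$. Replacing this last rotation by $I$ changes the matrix by at most $2/m$ in norm, and yields a symmetric $\mathcal L^0$ with no coupling between blocks. Hence every function of $\mathcal L'=U\mathcal L^0U^\top$ is $10m$-local.

For general $D$, take the Kronecker sum of $D$ copies. Then $\|\mathcal L'-\mathcal L\|\le2D/m$, and every function of $\mathcal L'$ is $10Dm$-local. Set

$$K=\hat K(\mathcal L')+(\mathcal L'-\mathcal L)\otimes H.$$

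The closed-loop matrix is $\hat A(\mathcal L')$, so $K$ is $(10Dm+1)$-localized.

The spectra of $\mathcal L$ and $\mathcal L'$ lie in a fixed compact interval. On it, $\|e^{t\hat A(\nu)}\|\le Ce^{-ct}$ and $\hat K$ is Lipschitz. For symmetric $X,Y$ and scalar $f$, expansion in the two eigenbases gives $\|f(X)-f(Y)\|_F\le\operatorname{Lip}(f)\|X-Y\|_F$. Applying this to each entry of $\hat K$ and using (1), we obtain $\Gamma\le C\|K-K_*\|_F^2\le CN/m^2$. Take $m=\lfloor d/(11D)\rfloor$. ∎

### B. Dynamic controllers

The second construction stores states only near the cuts. It is an overlapping decomposition [8], in which the neighborhood copies of [3] are shared among many disturbances.

**Theorem 2.** *For a grid plant, $d\ge C$ and $0\le\mu\le1$, some $d$-localized controller of order at most $\mu N$ has $\Gamma\le CNe^{-c\mu d}$.*

*Proof.* Choose $F_0$ with $A_0+B_0F_0$ Hurwitz. Set $\bar A=I\otimes(A_0+B_0F_0)$, $G=\mathcal L\otimes H-I\otimes F_0$, and $v=u+Gx$. The dynamics $\dot x=\bar Ax+Bv$ are decoupled. A trajectory $\zeta=(x,v)\in L^2$ has cost $\|\mathcal T\zeta\|^2$, where $\mathcal T(x,v)=(x,v-Gx)$ is 1-local and $\|\mathcal T^{\pm1}\|\le C$.

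Let $\zeta$ be optimal for a unit initial state at node $j$. Comparison with $v=0$ gives $\|\zeta\|\le C$. Its restriction $\zeta_r$ to nodes at distance greater than $r\ge0$ from $j$ is a trajectory with zero initial state. Optimality gives $\langle\mathcal T\zeta,\mathcal T\zeta_r\rangle=0$. By locality, for $r\ge2$,

$$\|\mathcal T\zeta_r\|^2=-\langle\mathcal T(\zeta_{r-2}-\zeta_r),\mathcal T\zeta_r\rangle .$$

Thus $\|\zeta_r\|^2\le C(\|\zeta_{r-2}\|^2-\|\zeta_r\|^2)$, which implies geometric decay. The truncated trajectory $\zeta-\zeta_r$ therefore has excess cost

$$\|\mathcal T\zeta_r\|^2\le Ce^{-cr}. \tag{2}$$

Partition the grid into boxes $\Omega$ by cutting each coordinate at multiples of $m$. Enlarge each box by $h\le m$ nodes in every direction, within the grid, to obtain $\Omega^+$. The LQ problem with $x$ and $v$ supported on $\Omega^+$ has an optimal feedback $v=F_\Omega x$, with Hurwitz closed-loop matrix $A_\Omega$ on $\Omega^+$.

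The controller uses one vector $x_\Omega$ supported on each $\Omega^+$. It stores only the components on $\Omega^+\setminus\Omega$, and updates them by the corresponding rows of $\dot x_\Omega=A_\Omega x_\Omega$. The remaining components are determined, node by node, from $\sum_\Omega x_\Omega=x$. The input is $u=\sum_\Omega F_\Omega x_\Omega-Gx$.

Then $\dot x=\sum_\Omega A_\Omega x_\Omega+w$. Subtracting the equations for the stored components gives

$$\dot x_\Omega=A_\Omega x_\Omega+1_\Omega w .$$

The vectors $x_\Omega$ are coordinates for the entire closed loop, so the controller is stabilizing. With each stored component kept at its own node, it is $3Dm$-localized. Its order is at most

$$n_0N\big[(1+2h/m)^D-1\big]\le n_03^DNh/m.$$

The $h$-ball around any node of $\Omega$ lies in $\Omega^+$, so (2) gives $\Gamma\le CNe^{-ch}$. Take $m=\lfloor d/(3D)\rfloor$ and $h=\lfloor\mu m/(n_03^D)\rfloor$. ∎

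**Remark:** This proof also applies to nonidentical nodes. It uses only that $A=\bar A+BG$, with $\bar A$ and $B$ block diagonal, $\bar A$ uniformly exponentially stable, and $G$ bounded and 1-local.

## IV. Necessary controller order

Fix a grid plant and a stabilizing controller of order $q$. Define

$$\mathbf E=B(\mathbf K-K_*),\qquad \mathbf R=(sI-A_*)^{-1},\qquad\text{so that}\quad \mathbf\Phi_x=\mathbf R(I-\mathbf E\mathbf R)^{-1}.$$

A small loss makes $\mathbf E$ small on the imaginary axis. Confinement will force $\mathbf E$ to be large near the spectrum of $A_*$, inside the left half-plane. The controller's poles limit how much $\mathbf E$ can grow between these two places. We measure size by

$$\phi_t(X)=\log\det(I+tX^*X)=\sum_k\log\big(1+t\sigma_k(X)^2\big),\qquad t>0,$$

where $\sigma_k(X)$ are the singular values.

### A. Consequences of small loss and low order

The first lemma is a variant of Bode's sensitivity integral.

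**Lemma 1.** *For all $t>0$,*

$$\int_{\mathbb R}\phi_t\Big(\frac{\mathbf E(i\omega)}{i\omega-1}\Big)d\omega\le C(1+t)\Gamma.$$

*Proof.* The matrix $\mathbf Z=\mathbf E\mathbf\Phi_x$ is stable and strictly proper. It satisfies $\|\mathbf Z\|_{\mathcal H_2}^2\le C\Gamma$ and $\mathbf E\mathbf R(I+\mathbf Z)=\mathbf Z$. Set $g=\det(I+\mathbf Z)e^{-\operatorname{tr}\mathbf Z}$. Since $\log\det X\le\operatorname{tr}(X-I)$ for $X\succ0$, almost everywhere on the axis we have

$$\begin{aligned}\phi_t(\mathbf E\mathbf R)&=\log\det\big(I+\mathbf Z+\mathbf Z^*+(1+t)\mathbf Z^*\mathbf Z\big)-2\log|\det(I+\mathbf Z)|\\&\le(1+t)\|\mathbf Z\|_F^2-2\log|g|.\end{aligned}$$

The function $g$ is bounded and analytic in the right half-plane, and $g(s)=1+O(|s|^{-2})$. Multiply Poisson's inequality

$$\log|g(\sigma)|\le\frac1\pi\int\frac{\sigma}{\sigma^2+\omega^2}\log|g(i\omega)|\,d\omega$$

by $\sigma$ and let $\sigma\to\infty$. This gives $\int\log|g(i\omega)|\,d\omega\ge0$, so $\int\phi_t(\mathbf E\mathbf R)\,d\omega\le C(1+t)\Gamma$. Finally, $\|(i\omega I-A_*)/(i\omega-1)\|\le C$, and multiplication by this factor only rescales $t$ in the bound. ∎

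**Lemma 2.** *There are an orthogonal projection $\Pi$ of rank at most $2q$ and constant matrices $E_0,E_1$ such that*

$$\mathbf E(s)=E_0+E_1+\Pi\mathbf E(s)\Pi,\qquad \|E_0\|_F^2+\operatorname{rank}E_1\le C\Gamma .$$

*Proof.* Let $\Pi$ project onto $\operatorname{ran}(BC_c)+\operatorname{ran}(B_c^\top)$. The matrices $\mathbf E(s)(I-\Pi)$ and $(I-\Pi)\mathbf E(s)\Pi$ are constant, and their singular values are dominated by those of $\mathbf E(s)$. By Lemma 1 with $t=2$, restricted to $|\omega|\le1$, each satisfies $\sum_k\min\{1,\sigma_k^2\}\le C\Gamma$. Put the parts with singular values at most 1 into $E_0$, and the rest into $E_1$. ∎

**Lemma 3.** *Let $\mathcal I$ be a fixed compact interval. Let $s(\lambda)$, $\lambda\in\mathcal I$, be a curve in a fixed compact subset of the open left half-plane, with $|s(\lambda)-s(\lambda')|\ge c|\lambda-\lambda'|$. Then, for all $t>0$,*

$$\int_{\mathcal I}\phi_t\big(\mathbf E(s(\lambda))\big)\,d\lambda\le C\big((1+t)\Gamma+q\big).$$

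*Proof.* By the Cauchy–Binet formula, $\phi_t(\mathbf E/(s-1))=\log\|\mathbf m(s)\|^2$. Here $\mathbf m$ lists all minors of $\sqrt t\,\mathbf E/(s-1)$, including the empty minor 1. By the Schur complement formula, every minor of $\mathbf E$ is a polynomial divided by $\det(sI-A_c)$.

Let $b(s)=\prod_p(s-p)/(s+\bar p)$, taken over the eigenvalues of $A_c$ with $\operatorname{Re}p<0$, with multiplicity. Then $b\mathbf m$ is proper and has no poles in the open left half-plane, so $\log\|b\mathbf m\|$ is at most its Poisson integral there. Any poles on the axis can first be canceled by factors $(s-p)/(s-1)$, whose log-moduli equal their own Poisson integrals.

On the axis, $|b|=1$ and $\phi_t\ge0$. The Poisson kernel is at most $1/(\pi|\operatorname{Re}s|)$. After rescaling $t$, Lemma 1 gives, on the curve,

$$\phi_t(\mathbf E(s))\le C(1+t)\Gamma+2\sum_p\log\Big|\frac{s+\bar p}{s-p}\Big|.$$

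If $\lambda_p$ minimizes $|s(\lambda)-p|$, then $|s(\lambda)-p|\ge\frac c2|\lambda-\lambda_p|$. Also, $|s+\bar p|\le|s-p|+2|\operatorname{Re}s|$. Each summand is therefore at most $\log(1+C/|\lambda-\lambda_p|)$, whose integral over $\mathcal I$ is at most $C$. ∎

### B. Long-range part of the centralized response

For $T>0$ and real $\lambda$, write

$$z=\lambda+i/T,\qquad S=(zI-\mathcal L)^{-1},\qquad W=|zI-\mathcal L|^{-1/2}\otimes I_{n_0}.$$

**Lemma 4.** *Under Assumption 1, there is a compact interval $\mathcal I$ around $\nu_0$, interior to $\Sigma$, such that the following hold for $T\ge C$. The curve $s(\lambda)=\gamma(z)$ satisfies the hypotheses of Lemma 3 uniformly in $T$. Moreover, for $\lambda\in\mathcal I$,*

$$\mathbf R(s(\lambda))=WYW=S\otimes\Theta_\lambda+Y',$$

*where $\|Y\|,\|Y'\|\le C$ and $\|\Theta_\lambda\|\ge c$.*

*Proof.* Define $\Theta(z,\nu)=(z-\nu)(\gamma(z)I-\hat A(\nu))^{-1}$. For $z,\nu$ near $\nu_0$, the inverse equals $P_\nu/(\gamma(z)-\gamma(\nu))$ plus an analytic term, where $P_\nu$ is the eigenprojection for $\gamma(\nu)$. Since $\gamma'(\nu_0)\neq0$, $\Theta$ extends analytically across $z=\nu$, and $\Theta(\nu_0,\nu_0)\ne0$.

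For the remaining $\nu\in\Sigma$, compactness and Assumption 1 show that the inverse exists when $z$ lies in a small enough disc around $\nu_0$. Thus $\Theta$ is bounded and Lipschitz on the product of this disc with $\Sigma$.

Shrink the disc so that $\gamma$ is bi-Lipschitz on it, $\operatorname{Re}\gamma\le-c$, and $\|\Theta\|\ge c$ when both arguments lie in it. Choose $\mathcal I$ well inside the disc. The claims follow on each eigenspace of $\mathcal L$, with $\Theta_\lambda=\Theta(z,\lambda)$, because $|\nu-\lambda|\le|z-\nu|$. ∎

**Lemma 5.** *There is a constant $C_0$ such that, for $d\ge C$, $L\ge Cd$ and $T=C_0d$, some node sets $\mathcal X,\mathcal Y$ at distance greater than $d$ satisfy*

$$\int_{\mathcal I}\|1_{\mathcal X}S1_{\mathcal Y}\|_F^2\,d\lambda\ge cNT .$$

*Proof.* Set $p_{jk}=(NT)^{-1}\int_{\mathcal I}|S_{jk}|^2d\lambda$. These weights are symmetric and sum to at most $\pi$.

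The normalized eigenvectors $\psi_\xi$ of the adjacency matrix are proportional to $\prod_l\sin(\xi_lj_l)$, with frequency spacing $\pi/(L+1)$ and eigenvalues $\nu(\xi)=2\sum_l\cos\xi_l$. For the Laplacian, they are proportional to $\prod_l\cos(\xi_l(j_l-\frac12))$, with spacing $\pi/L$ and $\nu(\xi)=2D-2\sum_l\cos\xi_l$. Fix a closed cube in $(0,\pi)^D$ that $\nu$ maps into the interior of $\mathcal I$. For large $L$, it contains at least $cN$ frequencies.

Let $\theta\in[1/T,2/T]$ be a multiple of the spacing, which is possible when $L\ge\pi T$. Set $v_j=\cos(\theta j_1)$ or $\cos(\theta(j_1-\frac12))$, respectively, and $V=\operatorname{diag}(v)$. For $\xi$ in the cube, $\xi'=\xi+\theta e_1$, and large $T$,

$$\psi_{\xi'}^\top V\psi_\xi=\tfrac12,\qquad |\nu(\xi')-\nu(\xi)|\ge c/T.$$

Consequently $|\psi_{\xi'}^\top(VS-SV)\psi_\xi|\ge cT$ whenever $|\lambda-\nu(\xi)|\le1/T$. Squaring, integrating and summing gives

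$$\sum_{j,k}p_{jk}(v_j-v_k)^2=\frac1{NT}\int_{\mathcal I}\|VS-SV\|_F^2\,d\lambda\ge c_1,$$

where $c_1$ is independent of $T$. Symmetry and $|v_j-v_k|\le2$ imply $\sum p_{jk}(v_j-v_k)_+\ge c_1/4$. With $C_0=16\pi/c_1$, it follows that

$$\sum_{j,k}p_{jk}(v_j-v_k-\theta d)_+\ge c_1/8.$$

The left side is the integral, over $r\in[-1,1]$, of the weight between $\mathcal X=\{v>r+\theta d\}$ and $\mathcal Y=\{v\le r\}$. Some $r$ therefore gives weight at least $c_1/16$. These sets are more than $d$ apart because $v$ is $\theta$-Lipschitz. ∎

### C. The trade-off

We can now prove the main result.

**Theorem 3.** *Consider a grid plant satisfying Assumption 1, with $d\ge C$ and $L\ge Cd$. For every $\mu\ge0$, every $d$-confining controller of order at most $\mu N$ satisfies*

$$\Gamma/N\ge c\min\{d^{-2},e^{-C\mu d}\}.$$

*Proof.* Take $T=C_0d$ and evaluate all transfer matrices at $s(\lambda)$, ignoring finitely many poles. Define

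$$\mathsf n(X;\tau)=\int_{\mathcal I}\#\{k:\sigma_k(X(\lambda))>\tau\}\,d\lambda .$$

The integrand is the least rank of $X-X'$ subject to $\|X'\|\le\tau$. Hence both $\mathsf n(X_1+X_2;\tau_1+\tau_2)$ and $\mathsf n(X_1X_2;\tau_1\tau_2)$ are at most $\mathsf n(X_1;\tau_1)+\mathsf n(X_2;\tau_2)$. Also, $\mathsf n(X;\tau)\le\tau^{-2}\int_{\mathcal I}\|X\|_F^2\,d\lambda$.

*Step 1: confinement changes the response.* The singular values of $G=1_{\mathcal X}S1_{\mathcal Y}$ are dominated by those of $S$, which are $|z-\nu_j|^{-1}\le T$. Lemma 5 gives

$$cNT\le T^2\mathsf n(G;\tau)+N\int_{\mathbb R}\min\{\tau^2,\lambda^{-2}\}\,d\lambda=T^2\mathsf n(G;\tau)+4N\tau.$$

Taking $\tau$ to be a small multiple of $T$ yields $\mathsf n(G;cT)\ge cN/T$.

The rational matrix $1_{\mathcal X}\mathbf\Phi_x1_{\mathcal Y}$ vanishes identically. By Lemma 4, $1_{\mathcal X}(\mathbf R-\mathbf\Phi_x)1_{\mathcal Y}$ is therefore within $C$ of $G\otimes\Theta_\lambda$ in norm. For large $T$, we obtain

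$$\mathsf n(\mathbf\Phi_x-\mathbf R;c_2T)\ge c_2N/T .$$

*Step 2: the controller must produce this change.* With $X=W\mathbf EW$,

$$\mathbf\Phi_x-\mathbf R=WY\big[(I-XY)^{-1}-I\big]W .$$

Recall that $\|W\|^2\le T$ and $\|Y\|\le C$. For a small constant $\tau_0$, replacing $X$ by any $X'$ with $\|X'\|\le\tau_0$ gives a right side of norm at most $c_2T$. By the resolvent identity, the change has rank at most $\operatorname{rank}(X-X')$. Thus

$$\mathsf n(W\mathbf EW;\tau_0)\ge c_2N/T. \tag{3}$$

*Step 3: the static part is insufficient.* We may assume $\Gamma\le c_3N/T^2$ for a small constant $c_3$, since otherwise the theorem holds. In the eigenbasis of $\mathcal L$, Cauchy–Schwarz gives $\int\|WE_0W\|_F^2\,d\lambda\le\pi T\|E_0\|_F^2$. By Lemma 2,

$$\mathsf n\big(W(E_0+E_1)W;\tau_0/2\big)\le CT\Gamma\le c_2N/(4T).$$

Next, $\int_{\mathcal I}W^2d\lambda\preceq(C\log T)I$, so $\int_{\mathcal I}\|W\Pi\|_F^2\,d\lambda\le Cq\log T$. With $y^2=C(1+\mu T)\log T$ and $C$ large enough,

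$$\mathsf n(W\Pi;y)=\mathsf n(\Pi W;y)\le c_2N/(4T).$$

Substituting $W\mathbf EW=W(E_0+E_1)W+(W\Pi)\mathbf E(\Pi W)$ into (3) gives

$$\mathsf n(\mathbf E;\tau)\ge c_2N/(4T),\qquad \tau=\tau_0/(2y^2).$$

*Step 4: counting poles.* Lemma 3 now implies, for every $t>0$,

$$\frac{c_2N}{4T}\log(1+t\tau^2)\le C_1\big((1+t)\Gamma+\mu N\big).$$

Choose $t=\tau^{-2}\exp\big(4C_1(1+\mu T)/c_2\big)$. Then $(1+t)\Gamma\ge N/T$, so

$$\Gamma/N\ge\frac{c\,a}{T\log^2T}\ge c\,aT^{-3/2},\qquad a=e^{-C\mu T}.$$

If $a\ge T^{-1/2}$, this is at least $cT^{-2}$. Otherwise, it is at least $ca^4$. Substituting $T=C_0d$ completes the proof. ∎

**Corollary 1.** *Consider a grid plant satisfying Assumption 1, with $L\ge Cd$ and $0<\varepsilon\le c$. Let $q(d,\varepsilon)$ be the least order of a $d$-confining controller with $\Gamma\le\varepsilon N$.*

**Statement 1.** *If $C\log(1/\varepsilon)\le d\le c\,\varepsilon^{-1/2}$, then*

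$$c\,\frac{N\log(1/\varepsilon)}d\le q(d,\varepsilon)\le C\,\frac{N\log(1/\varepsilon)}d .$$

**Statement 2.** *If $d\ge C\varepsilon^{-1/2}$, then $q(d,\varepsilon)=0$.*

*Both statements also hold for $d$-localized controllers.*

*Proof.* For the upper bound in Statement 1, use Theorem 2 with $\mu=C\log(1/\varepsilon)/d\le1$. For the lower bound, the term $cd^{-2}$ in Theorem 3 exceeds $\varepsilon$, so $ce^{-Cqd/N}\le\varepsilon$. Statement 2 follows from Theorem 1. ∎

## V. Static control on general graphs

Both constructions in Section III partition the network into pieces with small boundaries. Expanders have no such partition. We now show that, under full actuation, static gains remain sufficient.

In this section and the Appendix, nodes are scalar and the graph has degree at most $\Delta$. *Bounded* means bounded in terms of $\Delta$, the tolerances, and the norms and radii of the given matrices, independently of $N$. *Local* means $r$-local with $r$ bounded. Distances always refer to the original graph.

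**Lemma 6.** *For a local real matrix $X$ and $\delta>0$, there is a local $U$ with local inverse such that $\|U-e^X\|\le\delta$. If $X$ is skew-symmetric, $U$ can be chosen orthogonal.*

*Proof.* Edge coloring writes $X$ as a diagonal matrix plus a bounded number of matrices supported on matchings. These pieces are skew-symmetric if $X$ is. Their exponentials are local and have local inverses. Apply the Lie product formula with a bounded number of steps. ∎

The key step is a local counterpart of the Weyl–von Neumann theorem, valid without symmetry. It is proved in the Appendix.

**Lemma 7.** *For a local real matrix $M$ and $\delta>0$, there are a real $M'$ and a bounded $r$ such that every power of $M'$ is $r$-local, and*

$$M'+M'^\top=M+M^\top,\qquad\|M'-M\|_F^2\le\delta N .$$

**Theorem 4.** *For all $\Delta,\alpha,\varepsilon>0$, there is $d=d(\Delta,\alpha,\varepsilon)$ with the following property. On any graph of degree at most $\Delta$, any plant with $B=I$ and 1-local $A$ satisfying $\|A\|\le\alpha$ admits a $d$-localized static gain with $\Gamma\le\varepsilon N$.*

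*Proof.* Here $c,C$ depend only on $\alpha$. Let $P\succ0$ be the stabilizing solution of $A^\top P+PA-P^2+I=0$, so that $A_*=A-P$. Testing this equation on eigenvectors of $P$ gives $cI\preceq P\preceq CI$.

The cost $\int(|x|^2+|\dot x-Ax|^2)\,dt$ defines a 2-local operator $\mathcal S$ on the Sobolev space $H^1(\mathbb R_+;\mathbb R^N)$, with $cI\preceq\mathcal S\preceq CI$. Let $\mathsf e$ denote evaluation at time zero. Minimizing the cost subject to $\mathsf ex=x_0$ gives $P^{-1}=\mathsf e\mathcal S^{-1}\mathsf e^*$.

Polynomial approximation of $\mathcal S^{-1}$, as in [9], shows that local matrices approximate $P^{-1}$ to any accuracy in operator norm. By the Weierstrass theorem, the same holds for $P$, $P^{\pm1/2}$ and $\log P$. It therefore holds for $M_*=P^{1/2}A_*P^{-1/2}$, which satisfies

$$M_*+M_*^\top=-(P+P^{-1})\preceq-2I.$$

For small $\delta$, choose a local $M$ with $\|M-M_*\|\le\delta$. By Lemma 6, choose a local $V$ with local inverse and $\|V-P^{1/2}\|\le\delta$. Take $M'$ from Lemma 7 and set

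$$K=V^{-1}M'V-A.$$

All powers of $A+K$ are local with a common radius, so $K$, $\mathbf\Phi_x$ and $\mathbf\Phi_u$ are local. Since $M'+M'^\top\preceq-I$, we have $\|e^{t(A+K)}\|\le Ce^{-t/2}$. Finally, $\|K-K_*\|_F^2\le C\delta N$, so (1) gives $\Gamma\le C\delta N$. Choose $\delta\le\varepsilon/C$. ∎

**Remark:** This proof gives a very large radius. We do not determine the best dependence on $\varepsilon$ for general graphs, and Theorem 4 makes no claim about underactuated plants.

## VI. Examples

We verify Assumption 1 for the two models simulated in [2], taking identical nodes and disturbances in every state. Our bounds concern large networks and do not predict the numerical values for the small instances studied there.

### A. Chain plant

Let $A=aI+b\mathcal L$ and $B=I$, where $\mathcal L$ is the adjacency matrix and $ab\ne0$. The chain in [2] has $D=1$, $a=0.6$ and $b=0.4$. Here

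$$\hat A(\nu)=-\sqrt{1+(a+b\nu)^2}.$$

The function $|a+b\nu|$ attains its maximum over $\Sigma$ at exactly one endpoint. Any interior $\nu_0$ close enough to that endpoint satisfies Assumption 1.

### B. Grid plant

Consider the swing equations $\ddot\theta=-\beta\dot\theta-\kappa\mathcal L\theta+u$, where $\mathcal L$ is the Laplacian, $\beta\ge0$ and $\kappa>0$. With $k=\kappa\nu\ge0$, the return difference identity shows that the eigenvalues of $\hat A(\nu)$ are the left half-plane roots of

$$f(s,k)=(s^2+k)^2-(1+\beta^2)s^2+1.$$

As a quadratic in $s^2$, this has nonzero roots and a discriminant that vanishes for at most one $k$. Choose any interior $\nu_0$ avoiding that value, so that the eigenvalues are simple.

At a left half-plane root, $\partial_kf=2(s^2+k)\ne0$, so $\gamma'(\nu_0)\ne0$. If $f(s,k)=f(s,k')=0$ with $k\ne k'$, then $s^2=-(k+k')/2<0$, which is impossible for $\operatorname{Re}s<0$. Assumption 1 holds, and Corollary 1 applies in every dimension.

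## References

[1] J. Anderson, J. C. Doyle, S. H. Low, and N. Matni, "System level synthesis," *Annu. Rev. Control*, vol. 47, 2019.

[2] Y. Du and J. S. Li, "Distributed continuous-time control via system level synthesis," arXiv:2410.08135.

[3] J. Yu, Y.-S. Wang, and J. Anderson, "Localized and distributed $\mathcal H_2$ state feedback control," arXiv:2010.02440.

[4] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699.

[5] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551.

[6] R. R. Coifman and Y. Meyer, "Remarques sur l'analyse de Fourier à fenêtre," *C. R. Acad. Sci. Paris*, vol. 312, 1991.

[7] I. D. Berg, "On approximation of normal operators by weighted shifts," *Michigan Math. J.*, vol. 21, 1975.

[8] M. Ikeda, D. D. Šiljak, and D. E. White, "Decentralized control with overlapping information sets," *J. Optim. Theory Appl.*, vol. 34, 1981.

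[9] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[10] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, 1970.

## Appendix: Proof of Lemma 7

We split off nearly invariant subspaces in rounds. The fraction removed in each round will be independent of the current radius, so a bounded number of rounds suffices.

**Lemma 8.** *For each integer $k\ge2$, there is $\rho>0$, depending only on $k$, with the following property. Let $M$ be a local real matrix on a set of $n$ nodes, with $\|M\|\le1$. Then there are a local orthogonal $U$ on this set and disjoint clusters $\mathcal C$ of bounded diameter, covering at least $\rho n$ nodes, such that each cluster satisfies*

$$\|(I-1_{\mathcal C})U^\top MU1_{\mathcal C}\|_F^2\le81|\mathcal C|/k.$$

*Proof.* Run the Arnoldi process for $M$ from each coordinate vector $e_j$. Stop when the residual has norm at most $k^{-1/2}$, or when the dimension reaches $k$. Let $\Pi_j$ be the orthogonal projection onto the resulting Krylov space, of dimension $k_j$. It is supported at bounded distance from $j$, and

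$$\|(I-\Pi_j)M\Pi_j\|_F^2\le k_j/k. \tag{4}$$

Every normalization divides by a number larger than $k^{-1/2}$. Hence the Arnoldi vectors are combinations of $e_j,Me_j,\dots,M^{k-1}e_j$ with coefficients bounded in terms of $k$. Since $\sum_jM^le_je_j^\top(M^l)^\top\preceq I$, we obtain $\sum_j\Pi_j\preceq\kappa I$, with $\kappa\ge1$ depending only on $k$.

The diagonal of $\Pi_j$ has entries in $[0,1]$ summing to $k_j$. It is therefore a convex combination of indicators of $k_j$-element sets. Independently for each $j$, draw such a set $\mathcal C_j$ with $\Pr(i\in\mathcal C_j)=(\Pi_j)_{ii}$. It lies at bounded distance from $j$. Writing $Q_j=1_{\mathcal C_j}$, we have $\sum_j\mathbb EQ_j\preceq\kappa I$.

Let $a_l,b_l$ be principal vectors of $\operatorname{ran}Q_j$ and $\operatorname{ran}\Pi_j$, with angles $\theta_l\in[0,\pi/2]$. The direct rotation [10] has generator

$$X_j=\sum_{l:\,\theta_l>0}\frac{\theta_l}{\sin\theta_l}\big(b_la_l^\top-a_lb_l^\top\big),\qquad e^{X_j}Q_je^{-X_j}=\Pi_j .$$

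This has the form $\Pi_jG_jQ_j-Q_jG_j^\top\Pi_j$ with $\|G_j\|\le\pi/2$. For every unit vector $x$ and index set $J$, Cauchy–Schwarz gives

$$\sum_j\mathbb E\|X_jx\|^2\le\pi^2\kappa,\qquad\Big\|\sum_{j\in J}\mathbb EX_j\Big\|\le\pi\kappa .$$

Activate each $j$ independently with probability $p=1/(100\kappa k)$, and let $X$ be the sum of the active $X_j$. Condition on $j$ being active and on $\mathcal C_j$. By independence, every fixed unit vector $x$ satisfies

$$\mathbb E\|(X-X_j)x\|^2\le\pi^2(p\kappa+p^2\kappa^2)\le1/(5k).$$

Duhamel's formula,

$$e^X-e^{X_j}=\int_0^1e^{(1-t)X}(X-X_j)e^{tX_j}\,dt,$$

then gives $\mathbb E\|(e^X-e^{X_j})Q_j\|_F^2\le k_j/(5k)$. The probability that $\mathcal C_j$ meets another active set is at most $p\kappa k=1/100$.

Call an active $j$ *good* if its set meets no other active set and $\|(e^X-e^{X_j})Q_j\|_F^2\le k_j/k$. By Markov's inequality, an active index is good with probability at least $1/2$. Fix an outcome with at least $pn/2$ good indices, use their sets as clusters, and put $\rho=p/2$.

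The matrix $X$ is local, skew-symmetric and of bounded norm. Lemma 6 gives a local orthogonal $U$ with $\|U-e^X\|\le k^{-1/2}$. For good $j$, we have $\|(U-e^{X_j})Q_j\|_F\le2\sqrt{k_j/k}$, so $\|UQ_jU^\top-\Pi_j\|_F\le4\sqrt{k_j/k}$. Together with (4), this gives $\|(I-Q_j)U^\top MUQ_j\|_F\le9\sqrt{k_j/k}$. ∎

*Proof of Lemma 7.* Rescale so that $\|M\|\le1$, and fix $k\ge\max\{2,164/\delta\}$. Apply Lemma 8 and conjugate by its orthogonal matrix. Then repeat on the principal submatrix of the nodes not yet in clusters, extending each new orthogonal matrix by the identity. After a number of rounds depending only on $k$, at most $N/k$ nodes remain. Make these singleton clusters in a final round. The product $U$ of the orthogonal matrices is local, and so is $\tilde M=U^\top MU$.

Each cluster is linked by nonzero entries of $\tilde M$ to a bounded number of others. Color the clusters with a bounded number of colors so that linked clusters differ. Define the *level* of a node as the pair (round, color) of its cluster, ordered lexicographically. Let $G$ retain the entries $\tilde M_{ij}$ for which $i$ has strictly higher level than $j$.

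Consider the columns of $G$ belonging to a cluster $\mathcal C$. Their nonzero rows lie outside $\mathcal C$, among the nodes present in its round. Later rounds only rotate a subset of those rows, so the bound of Lemma 8 still applies. Each column from the final round has norm at most 1. Hence $\|G\|_F^2\le82N/k$.

Set $M'=U(\tilde M-G+G^\top)U^\top$. Its symmetric part equals that of $M$, and

$$\|M'-M\|_F^2=2\|G\|_F^2\le\delta N.$$

The matrix $\tilde M-G+G^\top$ is local. Each of its nonzero entries $(i,j)$ either lies within a cluster or has $i$ at strictly lower level than $j$. A walk along nonzero entries therefore changes cluster a bounded number of times, and so travels a bounded distance. All powers of this matrix, and hence of $M'$, are local with a common radius. ∎
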